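\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\textbf{Short Proofs for Gately Values}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give short, self-contained proofs of the main theorems of Gilles and Mallozzi on Gately values. In a regular cooperative game and for $\alpha>0$, the $\alpha$-Gately value is the only imputation that minimises the largest propensity to disrupt with exponent $1/\alpha$. For $0<\alpha<1$ it is also the only imputation that minimises the sum of the propensities with exponent $(1-\alpha)/\alpha$. We obtain the first fact from a coordinatewise comparison and the second from one tangent inequality. A classical argument about the diagonal of a box then shows that a 3-player game has a non-empty Core exactly when it is semi-regular, in which case the Core contains the Gately value. For standard $n$-player games we recover the top dominance criterion for Core membership.
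\end{abstract}

\begin{description}
\item[Keywords:] Transferable utility; Gately value; propensity to disrupt; Core; semicore.
\item[JEL classification:] C71
\end{description}

\section{Introduction: Gately values and bounds on payoffs}

\citet{Gately1974} proposed to judge a division of joint gains by asking, for each player, how much her departure would cost the others per unit of her own loss. This ratio is her \emph{propensity to disrupt}, and Gately's solution makes the largest ratio as small as possible. \citet{LV1976} carried the idea from three players to any number, and \citet{SA2019} gave conditions under which it determines a single imputation.

\citet{GM2023} placed this solution in a family of $\alpha$-Gately values. Their analysis rests on three theorems.\footnote{Theorem numbers and comparisons of proofs refer to the July 2023 version of their paper.} Theorem 3.6 identifies these values, on regular games, as unique minimisers of disruption. Theorem 4.2 puts the Gately value in the Core of every 3-player game whose Core is non-empty. Theorem 5.3 decides Core membership for standard games with any number of players. We prove all three under their original hypotheses. No result from the literature is used in the proofs.

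\paragraph{Minimising the propensity to disrupt}

The usual treatment of the minimax problem has two steps: argue that the propensities should be equalised, and then solve the resulting equations \citep{LV1976,SA2019,GM2023}. Both steps can be dropped. A ceiling on a player's propensity is the same thing as a floor on her payoff. For a suitable common ceiling these floors are the Gately payoffs, and they use up the whole worth of the grand coalition. No other imputation can therefore respect that ceiling.

For the sum of the propensities, Gilles and Mallozzi derive first-order conditions and solve them by elimination. We add up one tangent inequality over the players instead. This is the familiar sufficiency argument for a multiplier \citep[see][]{Everett1963}, and the bound it yields is a form of H\"older's inequality. It gives global optimality and uniqueness together, including when the optimum lies on the boundary of the imputation set.

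\paragraph{Membership of the Core}

Gilles and Mallozzi prove their 3-player theorem by introducing auxiliary quantities, establishing three properties of them, and checking the coalitional constraints along the lines of \citet{Vorobev1977}. We use instead that the Core of such a game is a plane section of a box, and that the Gately value lies on the diagonal of this box.

The ingredients of that argument are known, and we claim no priority for it. Interpolation between bounds on the Core is the idea behind the $\tau$-value of \citet{Tijs1981}. The Gately value is described as a point on a line by \citet[Remark 2]{SA2019}. The closest statements are those of \citet[Propositions 3.6 and 3.8]{GB2026}, who treat allocations between general lower and upper bounds, although they refer to Gilles and Mallozzi for the 3-player theorem. In cost allocation the section of the box is called the \emph{semicore} \citep{Young1994,BBBB2025}.\footnote{We recall that its connection with the alternate cost avoided method, the cost version of the Gately value, is also discussed by \citet{Young1994}. We have not verified the precise statement there.}

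The original proof of the $n$-player criterion is already a single rearrangement, and we do not improve on it. We include it for completeness and to shorten the proof of its consequences, Theorem 5.5 of Gilles and Mallozzi.

\paragraph{Structure of the paper}

Section 2 runs through the arguments on a numerical example. Section 3 fixes the definitions and solves the two minimisation problems. Sections 4 and 5 treat the Core for three players and for $n$ players, respectively.

\section{An illustrative example: Sharing a freight terminal}

Two hauliers, players 1 and 2, can save costs by working with a terminal operator, player 3. Nobody saves anything alone. The joint savings are $v(12)=2$, $v(13)=v(23)=14$ and $v(123)=18$. The marginal contributions to the grand coalition are thus $M=(4,4,16)$. At a division $x$ of the 18 units into positive shares, the propensities to disrupt, each increased by one, are $4/x_1$, $4/x_2$ and $16/x_3$.

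\paragraph{Ceilings and tangents}

These three numbers are all at most $\tfrac43$ exactly when $x \geqslant (3,3,12)$. The floors add up to 18, so $(3,3,12)$ is the only division that meets the ceiling. It is therefore Gately's solution.

At the division $(4\tfrac12,4\tfrac12,9)$ the three functions have the same slope $-\tfrac{16}{81}$. Any redistribution leaves the sum of their tangents unchanged. Each function lies strictly above its tangent away from the point of contact, so this division is the only minimiser of the sum.

\paragraph{The box}

A pair receives at least its own savings exactly when the remaining player $i$ receives at most $M_i$. The Core thus consists of the divisions with $0 \leqslant x \leqslant M$. Gately's solution equals $\tfrac34 M$ and is one of them. The minimiser of the sum is not, since $4\tfrac12>4$.

\section{Cooperative games and the minimisation of disruption}

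A \emph{game} on $N=\{1,\ldots,n\}$ is a function $v \colon 2^N \to \mathbb R$ with $v(\varnothing)=0$. For $x \in \mathbb R^N$ and $S \subseteq N$ we write $x(S)=\sum_{i \in S}x_i$. Inequalities between vectors are read coordinatewise. For a given game and $i \in N$, put $N-i=N\setminus\{i\}$ and
\[
v_i=v(\{i\}), \qquad M_i=v(N)-v(N-i), \qquad c_i=M_i-v_i .
\]
We denote the corresponding vectors by $\nu$, $M$ and $c=M-\nu$. The sets of \emph{allocations} and \emph{imputations}, and the \emph{Core}, are
\begin{align*}
\mathbb A(v) &= \{x \in \mathbb R^N \mid x(N)=v(N)\}, \\
\mathbb I(v) &= \{x \in \mathbb A(v) \mid x \geqslant \nu\}, \\
C(v) &= \{x \in \mathbb A(v) \mid x(S) \geqslant v(S) \text{ for all } S \subseteq N\} \subseteq \mathbb I(v).
\end{align*}
The numbered definitions in this paper are those of \citet{GM2023}.

\begin{definition}
A game $v$ is \textbf{essential} if $\nu(N) \leqslant v(N) \leqslant M(N)$. It is \textbf{semi-standard} if $c \geqslant 0$, and \textbf{standard} if moreover $c \neq 0$. An essential game is called \textbf{semi-regular} if it is semi-standard, and \textbf{regular} if it is standard.
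\end{definition}

\subsection{Gately values}

\begin{definition}
For a standard game $v$ and $\alpha>0$, the \textbf{$\alpha$-Gately value} is the allocation given by
\begin{equation}\label{eq:value}
g^\alpha_i(v)=v_i+\lambda_\alpha \, c_i^\alpha, \qquad \text{where } \ \lambda_\alpha=\frac{v(N)-\nu(N)}{\sum_{j \in N}c_j^\alpha} .
\end{equation}
The \textbf{Gately value} is $g(v)=g^1(v)$.
\end{definition}

A semi-regular game that is not standard has $c=0$ and $\nu(N)=v(N)$. Its only imputation is $\nu$, and, like Gilles and Mallozzi, we set $g(v)=\nu$. Thus in every semi-regular game, $g(v)$ is \emph{the only allocation of the form $\nu+tc$ with $t \in \mathbb R$}.

\begin{definition}
Let $v$ be semi-standard and $\beta>0$. The \textbf{$\beta$-propensity to disrupt} of player $i$ at $x \in \mathbb I(v)$ is
\[
\rho_i^\beta(x)=\frac{c_i}{(x_i-v_i)^\beta} .
\]
\end{definition}

At $x_i=v_i$ the ratio is understood as its limit from above, which is $+\infty$ if $c_i>0$ and $0$ if $c_i=0$. Gately's original ratio is $\rho^1_i(x)-1$.

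\subsection{The two minimisation problems}

The following is Theorem 3.6 of \citet{GM2023}.

\begin{theorem}\label{thm:min}
Let $v$ be a regular game.
\begin{itemize}
\item[\rm (a)] If $\alpha>0$ and $\beta=1/\alpha$, then $g^\alpha(v)$ is the unique minimiser of $\max_{j \in N}\rho_j^\beta$ on $\mathbb I(v)$. Equivalently, it is the only imputation $y$ with
\[
\rho_i^\beta(y) \leqslant \min_{x \in \mathbb I(v)}\,\max_{j \in N}\rho_j^\beta(x) \qquad \text{for all } i \in N .
\]
\item[\rm (b)] If $0<\alpha<1$ and $\beta=(1-\alpha)/\alpha$, then $g^\alpha(v)$ is the unique minimiser of $\sum_{j \in N}\rho_j^\beta$ on $\mathbb I(v)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $g=g^\alpha(v)$ and $\lambda=\lambda_\alpha$. Regularity gives $\lambda \geqslant 0$, so $g$ is an imputation. If $\lambda=0$, it is the only one and both assertions hold. Assume $\lambda>0$, put $r=\lambda^{-1/\alpha}$, and let $x \in \mathbb I(v)$.

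\medskip\noindent
(a) For every player $i$,
\begin{equation}\label{eq:floor}
\rho_i^\beta(x) \leqslant r \iff x_i-v_i \geqslant \lambda c_i^\alpha \iff x_i \geqslant g_i .
\end{equation}
If $x_i>v_i$, this follows by raising the first inequality to the power $\alpha$. If $x_i=v_i$, each of the three inequalities says that $c_i=0$.

Hence $\max_j\rho_j^\beta(x) \leqslant r$ holds exactly when $x \geqslant g$. As $x(N)=g(N)$, this means $x=g$. The maximum is thus at most $r$ at $g$ and exceeds $r$ at every other imputation.

\medskip\noindent
(b) For every player $i$,
\begin{equation}\label{eq:tangent}
\rho_i^\beta(x) \geqslant \rho_i^\beta(g)-\beta r\,(x_i-g_i), \qquad \text{strictly if } x_i \neq g_i .
\end{equation}
If $c_i=0$, this reads $0 \geqslant -\beta r(x_i-v_i)$. If $c_i>0$, the function $t \mapsto c_i(t-v_i)^{-\beta}$ is infinite at $v_i$ and strictly convex for $t>v_i$. Since $\beta+1=1/\alpha$, its slope at $g_i>v_i$ is $-\beta c_i(\lambda c_i^\alpha)^{-1/\alpha}=-\beta r$. So \eqref{eq:tangent} says that it lies above its tangent.

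Add \eqref{eq:tangent} over all players. The right-hand sides are finite, and their linear terms cancel because $x(N)=g(N)$. Therefore $\sum_j\rho_j^\beta(x)>\sum_j\rho_j^\beta(g)$ whenever $x \neq g$.
\end{proof}

For $\alpha=1$, assertion (a) shows that on regular games formula \eqref{eq:value} solves Gately's original problem, so this fact need not be imported from earlier work.

\section{The Gately value and the Core of 3-player games}

For any number of players and any allocation $x$, we have $x(N-i)-v(N-i)=M_i-x_i$. The Core constraints of the coalitions $\{i\}$ and $N-i$ thus read $v_i \leqslant x_i \leqslant M_i$. Hence
\begin{equation}\label{eq:box}
C(v) \subseteq \{x \in \mathbb A(v) \mid \nu \leqslant x \leqslant M\}, \qquad \text{with equality if } n=3,
\end{equation}
because with three players there are no other non-empty proper coalitions. This is all that is needed for Theorem 4.2 of \citet{GM2023}.

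\begin{theorem}\label{thm:three}
Let $v$ be a game with three players.
\begin{itemize}
\item[\rm (a)] If $v$ is semi-regular, then $g(v) \in C(v)$.
\item[\rm (b)] If the Core of $v$ is non-empty, then $v$ is semi-regular, and hence $g(v) \in C(v)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $\nu(N) \leqslant v(N) \leqslant M(N)$, the segment from $\nu$ to $M$ contains an allocation. It has the form $\nu+tc$, so it is $g(v)$. Since $\nu \leqslant M$, it follows that $\nu \leqslant g(v) \leqslant M$, and \eqref{eq:box} gives $g(v) \in C(v)$.

\medskip\noindent
(b) A Core element $x$ satisfies $\nu \leqslant x \leqslant M$ by \eqref{eq:box}. Thus $c \geqslant 0$, and summing the coordinates gives $\nu(N) \leqslant v(N) \leqslant M(N)$.
\end{proof}

The proof of semi-regularity in (b) uses only the inclusion in \eqref{eq:box}, so it applies to every $n$.

\begin{corollary}\label{cor:semi}
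Every game with a non-empty Core is semi-regular.
\end{corollary}

\section{Gately values and the Core of $n$-player games}

With four players the Gately value can miss a non-empty Core, as \citet{LV1976} observed. The reason is that the inclusion in \eqref{eq:box} can be strict.

\begin{example}
Let $n=4$ and $v(N)=8$. Give worth 5 to $\{1,2\}$ and to every coalition of three players, and worth 0 to the remaining coalitions. The game is regular, with $\nu=0$ and $M=(3,3,3,3)$, and its Core contains $(3,3,1,1)$. For every $\alpha>0$ we have $g^\alpha(v)=(2,2,2,2)$. This allocation lies between $\nu$ and $M$, but gives $\{1,2\}$ only 4.
\end{example}

A general criterion must therefore involve the coalitions of intermediate size.

\begin{definition}
Let $\alpha>0$. A semi-standard game $v$ is \textbf{$\alpha$-top dominant} if
\begin{equation}\label{eq:top}
\bigl[v(S)-\nu(S)\bigr]\sum_{j \in N}c_j^\alpha \leqslant \bigl[v(N)-\nu(N)\bigr]\sum_{j \in S}c_j^\alpha \qquad \text{for all } S \subseteq N .
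\end{equation}
\end{definition}

The next statement is Theorem 5.3 of \citet{GM2023}, and the argument is theirs.

\begin{theorem}\label{thm:top}
For a standard game $v$ and $\alpha>0$, we have $g^\alpha(v) \in C(v)$ if and only if $v$ is $\alpha$-top dominant.
\end{theorem}

\begin{proof}
Dividing by $\sum_{j \in N}c_j^\alpha>0$ turns \eqref{eq:top} into $v(S) \leqslant \nu(S)+\lambda_\alpha\sum_{j \in S}c_j^\alpha$. By \eqref{eq:value}, the right-hand side is what the allocation $g^\alpha(v)$ pays to $S$.
\end{proof}

\paragraph{Consequences of top dominance}

\citet[Theorem 5.5]{GM2023} derive two further properties by combining instances of \eqref{eq:top}. Both follow from the mere existence of a Core element.

\begin{corollary}
A standard game $v$ that is $\alpha$-top dominant for some $\alpha>0$ is regular. It is also partitionally superadditive, that is, $v(S)+v(N \setminus S) \leqslant v(N)$ for all $S \subseteq N$.
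\end{corollary}

\begin{proof}
By Theorem \ref{thm:top} there is some $x \in C(v)$. By Corollary \ref{cor:semi} the standard game $v$ is essential, hence regular. Moreover, $v(S)+v(N \setminus S) \leqslant x(S)+x(N \setminus S)=v(N)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Besson-Niebles et~al.(2025)]{BBBB2025}
Besson-Niebles, N., S.~Bouveret, N.~Brauner and N.~Brulard (2025): ``Approximate Stability of Subadditive Games and Traveling Salesman Games,'' arXiv:2512.01470.

\bibitem[Everett(1963)]{Everett1963}
Everett, H. (1963): ``Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources,'' \emph{Operations Research}, 11, 399--417.

\bibitem[Gately(1974)]{Gately1974}
Gately, D. (1974): ``Sharing the Gains from Regional Cooperation: A Game Theoretic Application to Planning Investment in Electric Power,'' \emph{International Economic Review}, 15, 195--208.

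\bibitem[Gilles and Mallozzi(2023)]{GM2023}
Gilles, R.~P. and L.~Mallozzi (2023): ``Gately Values of Cooperative Games,'' arXiv:2208.10189, version of July 2023. A later version appeared in \emph{Economic Theory}.

\bibitem[Gilles and van den Brink(2026)]{GB2026}
Gilles, R.~P. and R.~van den Brink (2026): ``Construction of Compromise Values for Cooperative Games,'' arXiv:2503.05381, version of July 2026.

\bibitem[Littlechild and Vaidya(1976)]{LV1976}
Littlechild, S.~C. and K.~G. Vaidya (1976): ``The Propensity to Disrupt and the Disruption Nucleolus of a Characteristic Function Game,'' \emph{International Journal of Game Theory}, 5, 151--161.

\bibitem[Staudacher and Anwander(2019)]{SA2019}
Staudacher, J. and J.~Anwander (2019): ``Conditions for the Uniqueness of the Gately Point for Cooperative Games,'' arXiv:1901.01485.

\bibitem[Tijs(1981)]{Tijs1981}
Tijs, S.~H. (1981): ``Bounds for the Core of a Game and the $\tau$-Value,'' in \emph{Game Theory and Mathematical Economics}, ed. by O.~Moeschlin and D.~Pallaschke, Amsterdam: North-Holland, 123--132.

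\bibitem[Vorob'ev(1977)]{Vorobev1977}
Vorob'ev, N.~N. (1977): \emph{Game Theory: Lectures for Economists and Systems Scientists}, New York: Springer.

\bibitem[Young(1994)]{Young1994}
Young, H.~P. (1994): ``Cost Allocation,'' in \emph{Handbook of Game Theory with Economic Applications}, vol.~2, ed. by R.~J. Aumann and S.~Hart, Amsterdam: North-Holland, 1193--1235.

\end{thebibliography}

\end{document}
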